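\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Nor}{\mathcal N}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\re}{\operatorname{Re}}

\title{How many studies does it take to screen out a variable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several regression studies share one active set and have random coefficients, a feature that is uncorrelated with the response in a single study is inactive. Ma, Ren and Tseng built a screening procedure on this fact and proved it consistent when the other correlations of such a feature are large. We ask how many zero correlations are needed when the others are unrestricted, and call this number the quorum. In their random effect model we determine the quorum up to constants, over all marginal screening rules. With $K$ studies, $p$ features and signals of the size of the noise, it is of order $K/\{\log(K/\log p)\}^{\gamma(R)}$. Here $R$ bounds the ratio of the norm of the mean effect to the between-study standard deviation, and $\gamma(R)-1$ is the first Dirichlet eigenvalue of the Ornstein--Uhlenbeck operator on $(-R,R)$. For $R=0$ the logarithmic saving becomes polynomial, with an explicit exponent. For very large $R$ we find the sharp constant. The optimal procedure has the sure screening property under fourth moments and needs no gap between zero and non-zero correlations.
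\end{abstract}

\section{Introduction}

In genomics and related fields, the same regression problem is often examined in many independent studies. The cohorts and platforms differ, so both the effect sizes and the correlations among features change from one study to the next. This heterogeneity can help in variable selection. An inactive feature may be correlated with the active ones in some cohorts and not in others, and the latter cohorts expose it.

Screening by marginal correlation was introduced by \citet{FL} and was connected to partial faithfulness by \citet{BKM}. \citet{MRT} extended it to $K$ studies with a common active set. Their target is the set of features whose marginal correlation is non-zero in every study, so that each study holds a veto. Their two-step procedure, TSA-SIS, recovers this set under several conditions. One of them, (C3), is a gap condition: if a feature has a zero correlation, then each of its non-zero correlations must be at least of order $(\log p/n)^{1/2}$. The random effect model that motivates their framework does not supply such a gap, because an inactive feature can be correlated with the active ones to any degree. Without the gap one zero is not enough, and it is natural to ask how many are needed.

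Two lines of work are close to this question. That at least $m$ of $K$ means vanish is a partial conjunction null hypothesis \citep{BH}, usually tested by monotone rules \citep{WO}. The number of zero means in a Gaussian sequence can also be estimated by Fourier methods \citep{Jin}. \citet{CJ} obtained optimal rates for that problem when the non-zero means have a smooth density, and \citet{CV} found the minimax separation for testing the sparsity of an arbitrary mean vector. Here the non-zero correlations have no uniform smoothness, but they are not arbitrary either. Jin's statistic applies, and at a fixed signal strength it needs a fraction of zeros of order $(\log N)^{-1/2}$, where $N\asymp K/\log p$. We know of no earlier method that does better, and of no earlier lower bound for this problem.

In this paper we show that the optimal fraction is of order $(\log N)^{-\gamma(R)}$, where $\gamma(R)>1$ depends on the size $R$ of the mean effect relative to its variation across studies. The exponent comes from the probability that a Brownian motion stays inside a square-root boundary \citep{Br}. For example, $\gamma(1)=3$. Our upper and lower bounds match up to constants over a wide range of signal strengths. The upper bound is attained by a two-step procedure that uses the self-normalized statistics of \citet{MRT}. The lower bound covers every rule that judges a feature from its own values and the responses. We also solve the two extreme cases. For centered effects a polynomially small fraction of zeros suffices, and we find the exponent. For very large $R$, Jin's statistic is optimal, including the constant.

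Section 2 sets up the model and defines the quorum. Section 3 describes the procedure, and Section 4 states the results. Section 5 discusses their scope. The theorems are proved in Section 6 and the supporting lemmas in the Appendix.

\section{Model and Notation}

We use the random effect model of \citet[Section 2]{MRT}. Each of $K$ independent studies draws a coefficient vector and then $n$ i.i.d.\ observations from
\begin{equation}\label{model}
Y^{(k)}=\sum_{j\in\A}\beta_j^{(k)}X_j^{(k)}+\epsilon^{(k)},\qquad
\beta^{(k)}\sim\Nor(\beta,\tau^2I_{|\A|}),\qquad k\in[K].
\end{equation}
The active set $\A\subseteq[p]$ is common to all studies. The coefficients, covariates and errors are independent. The errors have mean zero and variance $\sigma^2$. The covariates have mean zero, variance one and an unknown positive definite correlation matrix $\Sigma^{(k)}$, which may vary freely with $k$. The signal strength is
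\[
\lambda=n\tau^2/\sigma^2>0,\qquad\text{and we write } a=1+\lambda .
\]
We assume $\|\beta\|_2\le R\tau$.

Let $\rho_j^{(k)}$ be the correlation of $X_j^{(k)}$ and $Y^{(k)}$ given $\beta^{(k)}$. The corresponding scaled covariance is
\[
\mu_j^{(k)}=\frac{\sqrt n}{\sigma}\Sigma^{(k)}_{j\A}\beta^{(k)}\sim\Nor(\nu_j^{(k)},w_j^{(k)}),\qquad
\nu_j^{(k)}=\frac{\sqrt n}{\sigma}\Sigma^{(k)}_{j\A}\beta,\qquad
w_j^{(k)}=\lambda\|\Sigma^{(k)}_{j\A}\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $(\nu_j^{(k)},w_j^{(k)})$ lies in the parabolic region
\[
\mathcal C=\{(\nu,w):w\ge0,\ |\nu|\le R\sqrt w\}.
\]
An active feature has $w_j^{(k)}\ge\lambda$ in every study. Almost surely, $\rho_j^{(k)}=0$ exactly when $(\nu_j^{(k)},w_j^{(k)})=(0,0)$. Let $\kappa_j$ be the number of such studies. Then $\kappa_j\ge1$ implies $j\notin\A$.

A \emph{marginal rule} decides whether to keep or remove feature $j$ from the data $\{(X_{ij}^{(k)},Y_i^{(k)}):i\in[n],k\in[K]\}$. Given an error level $\alpha$, the \emph{quorum} $m^*$ is the smallest $m\in[K+1]$ for which some marginal rule satisfies
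\begin{equation}\label{quorum}
P(\text{remove }j)\le\alpha\ \text{ if }j\in\A,\qquad
P(\text{keep }j)\le\alpha\ \text{ if }\kappa_j\ge m,
\end{equation}
for all models obeying (A1) and (A2) of Section 4.1. The probabilities include the random effects. The value $K+1$ means that no number of zeros suffices. We call
\[
N=K/\log(1/\alpha)
\]
the effective number of studies. For screening $p$ features we take $\alpha=p^{-L-1}$ with $L>0$ fixed, so that $N\asymp K/\log p$.

\section{Screening procedure without a gap condition}

\subsection{Existing rules}

As in \citet{MRT}, let $\hat\sigma_j^{(k)}$ and $\hat\theta_j^{(k)}$ be the empirical mean and variance of the $n$ products $(X_{ij}^{(k)}-\bar X_j^{(k)})(Y_i^{(k)}-\bar Y^{(k)})$. Put
\[
\hat T_j^{(k)}=\sqrt n\,\hat\sigma_j^{(k)}\big/\sqrt{\hat\theta_j^{(k)}},
\]
with value zero if the denominator vanishes. Its law is approximately $\Nor(\nu_j^{(k)},1+w_j^{(k)})$. Two examples in this limiting model, with $\lambda$ fixed, show why a new rule is needed.

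TSA-SIS sums $(\hat T_j^{(k)})^2$ over the non-significant studies. With the cutoffs of its consistency theorem, it keeps $j$ when the sum exceeds the number of terms by a margin $O(\log^2p+\sqrt{K\log p})$. Suppose a fixed fraction $\delta$ of the studies have $(\nu,w)=(0,\lambda/2)$ and all others have zero correlation. As $p\to\infty$ with $K\gg\log^2p$, the excess is $(\delta\lambda/2+o_P(1))K$. The feature is therefore kept even if $99\%$ of its correlations are zero.

Next consider a monotone rule, for which increasing any $|\hat T_j^{(k)}|$ can only favor keeping $j$. Thresholding $\min_k|\hat T_j^{(k)}|$ is an example. Put $q=1/(2\sqrt a)$. The distribution function of $|\Nor(0,1)|$ is concave on $[0,\infty)$, so $q\Nor(0,1)+(1-q)\Nor(0,4a)$ is stochastically larger in absolute value than $\Nor(0,a)$. Hence a monotone rule cannot work with a vanishing fraction of zeros.

\subsection{Two-step quorum screening}

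Fix $0<R<\infty$. Let $\gamma=\gamma(R)$ be the smallest number for which
\begin{equation}\label{eigen}
h''-xh'+(\gamma-1)h=0\ \text{ on }(-R,R),\qquad h(\pm R)=0,
\end{equation}
has a non-zero solution. By Sturm--Liouville theory, $h$ can be taken even and positive on $(-R,R)$, with $h'(R)<0$ and $\int h=1$. The function $\gamma(R)$ decreases from $\infty$ to $1$. The probability that a Brownian motion obeys $|B_t|<R\sqrt t$ for $1\le t\le u$ is of order $u^{-(\gamma-1)/2}$ \citep{Br}.

We want a score whose mean is at least one at the vertex of $\mathcal C$, non-negative on all of $\mathcal C$, and small for $w\ge\lambda$. If $T\sim\Nor(\nu,1+w)$ and $z\ge0$, then
\begin{equation}\label{cosine}
E\{e^{z/2}\cos(\sqrt z\,T)\}=\cos(\nu\sqrt z)\,e^{-wz/2}.
\end{equation}
Averaging the right side over a scaled $\chi^2_\gamma$ law for $z$ gives a function that is positive on $\mathcal C$ and decays like $w^{-\gamma/2}$. The factor $e^{z/2}$ makes large $z$ too noisy to use, so we replace those values by combinations of small ones.

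For an integer $D\ge1$, $l\in[D]$ and $y>2D$, define
\[
\Pi(z)=\exp\Big\{-\frac{\sqrt2(R^2+4)D}{\sqrt z}\Big\}\prod_{i=1}^D\frac{z+i}{z-i},\qquad
\omega_l(y)=\frac{2y}{y^2-l^2}\,\frac{\operatorname{Res}_{z=l}\Pi}{\Pi(y)} .
\]
Now let $y=D^2\zeta/C_0$ with $\zeta\sim\chi^2_\gamma$. Define a signed measure $\mathsf m$ on $[0,2D]$ and the score $g_D$ by
\begin{align*}
\mathsf m&=P(y\in\cdot\,,\ y\le2D)+\sum_{l=1}^DE\{\omega_l(y)1(y>2D)\}\,\delta_l,\\
g_D(x)&=2\int_1^2\!\!\int e^{u^2z/2}\cos(u\sqrt z\,x)\,\mathsf m(dz)\,du .
\end{align*}
The constants $C_0,C_1,C_2$ depend only on $R$ and are fixed in the proofs. Set
\[
\ell=\log(e+Na^{1/2-\gamma}),\qquad D=\lceil\ell/(4C_1)\rceil .
\]

\noindent\textbf{Step 1. Counting small statistics.} Remove feature $j$ if
\[
V_j=\sum_{k=1}^K\exp\{-(\hat T_j^{(k)})^2/2\}>4K/\sqrt a .
\]

\noindent\textbf{Step 2. Aggregating the scores.} Remove a remaining feature $j$ if
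\begin{equation}\label{cutoff}
S_j=\sum_{k=1}^Kg_D(\hat T_j^{(k)})>t:=3K(1+\lambda D^2/C_0)^{-\gamma/2}+C_2e^{C_1D}Ka^{-1/4}N^{-1/2}.
\end{equation}
Let $\hat\A$ be the set of features that survive both steps. Step 1 matters only for strong signals, where it removes the features for which $S_j$ would be too variable.

\section{Theoretical properties}

\subsection{Assumptions and conditions}

Limits are taken along a sequence of problems, and the conclusions hold from some point of the sequence on.
\begin{itemize}
\item[(A1)] $E(X_j^{(k)})^4\le M$ and $E(\epsilon^{(k)}/\sigma)^4\le M$ for all $j,k$, where $M\ge3$ is fixed.
\item[(A2)] $|\A|\le s\le p$ and $\|\beta\|_2\le R\tau$.
\item[(A3)] $\alpha\le1/40$, $N\to\infty$, $\lambda=o(N^2)$ and $(1+R)^4s^4a^3N=o(n)$.
\item[(A4)] $s\ge16\max(1,1/\lambda)$.
\end{itemize}
None of these conditions restricts the correlation matrices. The last part of (A3) justifies the normal approximation. For fixed $R,s,\lambda$ and $\alpha=p^{-L-1}$, (A3) amounts to $\log p\ll K\ll n\log p$. Condition (A4) is used only for lower bounds, where the class must contain enough designs.

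\subsection{Order of the quorum}

Define
\begin{equation}\label{rate}
q_*=(1+\lambda\ell^2)^{-\gamma/2}+a^{-1/4}N^{-1/2}.
\end{equation}
The first theorem gives the guarantee of the procedure.

\begin{theorem}\label{upper}
Fix $0<R<\infty$ and assume (A1)--(A3). There is a constant $C=C(R)$ such that two-step quorum screening satisfies (\ref{quorum}) for every $m\ge CKq_*$.
\end{theorem}

The second shows that no marginal rule does better, even with Gaussian covariates and errors and with $\sigma$ and $\tau$ known.

\begin{theorem}\label{lower}
Fix $0<R<\infty$ and assume (A1)--(A4). There is a constant $c=c(R)>0$ such that $m^*\ge cKq_*$. Hence $m^*\asymp Kq_*$. In particular, for fixed $\lambda$,
\[
m^*\asymp\frac{K}{(\log N)^{\gamma(R)}} .
\]
\end{theorem}

The first term in (\ref{rate}) is the fraction of zeros that the other studies can mask. The second is sampling error, and it takes over when $a$ exceeds the order $N^{2/(2\gamma-1)}$. Since $\lambda=o(N^2)$, we always have $m^*/\log(1/\alpha)\to\infty$. A single zero is thus insufficient even when the signals in each study are far above the noise.

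\subsection{Centered effects and large mean effects}

The rate takes a different form at each end of the range of $R$.

\begin{theorem}\label{ends}
Fix $\lambda>0$ and assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $R=0$ and $s\to\infty$, then
\[
m^*=KN^{-\theta/\pi+o(1)},\qquad\theta=\arccos\frac1{1+\lambda}.
\]
\item[(ii)] For any sequence of values of $R$,
\[
m^*\le(1+o(1))\,K\sqrt{\frac{2\pi}{\lambda\log N}},
\]
and equality holds if $R^2/N\to\infty$.
\end{itemize}
\end{theorem}

Table 1 gives examples. Its two middle rows use the solutions of (\ref{eigen}) proportional to $x^4-6x^2+3$ and to $1-x^2$.

\begin{table}[ht]
\caption{Necessary and sufficient fraction of zero correlations when $\lambda=1$.}
\begin{center}
\begin{tabular}{cc}
\hline
$R$ & $m^*/K$\\
\hline
$0$ (with $s\to\infty$) & $N^{-1/3+o(1)}$\\
$(3-\sqrt6)^{1/2}\approx0.74$ & $\asymp(\log N)^{-5}$\\
$1$ & $\asymp(\log N)^{-3}$\\
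$\gg\sqrt N$ & $\sim(2\pi/\log N)^{1/2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Sure screening property}

Theorem \ref{upper} and a union bound over the features give the following.

\begin{corollary}
Under the conditions of Theorem \ref{upper} with $\alpha=p^{-L-1}$,
\[
P\big(\A\subseteq\hat\A\subseteq\{j:\kappa_j<CKq_*\}\big)\ge1-p^{-L}.
\]
\end{corollary}

\section{Discussion}

We have determined how much of the single-study veto survives when the gap condition is dropped. A vanishing fraction of zeros is enough, but only for non-monotone rules, and the fraction depends on the size of the mean effect. The mechanism is an exact identity proved in Appendix S4. If $Z$ is standard normal, $X$ has density $h$, and $U$ has density $\gamma|u|^{\gamma-1}/2$ on $[-1,1]$, all independent, then
\[
U(R+Z)\overset{d}{=}X+Z .
\]
The left side describes an inactive feature whose correlation $U$ with one active feature varies across studies and can be close to zero. The right side has a full random effect in every study, as an active feature does.

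The results have limits. The lower bounds concern marginal rules, and do not apply to methods that also use the other features. The procedure takes $\lambda$ and $R$ as inputs, and we have not optimized its constants or studied it numerically. The exponent $\gamma(R)$ relies on the normality of the random effects. Adaptation to $\lambda$ and $R$, and study sizes below those in (A3), are left open.

\section{Proofs}

Throughout, $Z$ is standard normal, $\phi_v$ is the $\Nor(0,v)$ density, and
\[
\|g\|_{\BL}=\|g\|_\infty+\|g'\|_\infty,\qquad F_g(\nu,w)=Eg(\nu+\sqrt{1+w}\,Z).
\]
We write $(\nu_k,w_k)$ for $(\nu_j^{(k)},w_j^{(k)})$. The squared Hellinger distance $d_H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$ is jointly convex, and is bounded by both the Kullback--Leibler and the $\chi^2$ divergence. Constants $c,C$ may change from line to line.

Five lemmas are needed. The first two serve the upper bounds.

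\begin{lemma}\label{clt}
Under (A1)--(A3) there is $\delta_n=o\{(aN)^{-1/2}\}$ such that, for all bounded Lipschitz $g$ and all $j,k$,
\[
|Eg(\hat T_j^{(k)})-F_g(\nu_k,w_k)|\le\delta_n\|g\|_{\BL}.
\]
\end{lemma}

\begin{lemma}\label{score}
For $0<R<\infty$ there are $C_0,C_1\ge1$, depending only on $R$, such that for every $D\ge1$ the score $g=g_D$ satisfies:
\begin{itemize}
\item[(i)] $F_g(0,0)\ge1$, and $0\le F_g(\nu,w)\le3(1+wD^2/C_0)^{-\gamma/2}$ on $\mathcal C$;
\item[(ii)] $\|g\|_{\BL}+\|g\|_{L^2(\mathbb R)}\le e^{C_1D}$.
\end{itemize}
\end{lemma}

The other three serve the lower bounds. Call a measure a \emph{$W$-mixture} if it equals $\int\Nor(\nu,w)\,dG$ for a finite measure $G\ge0$ on $\mathcal C\cap\{w\le W\}$.

\begin{lemma}\label{reduce}
Assume (A3) and (A4). Let $\mathsf P_0$ and $\mathsf Q$ be $(\lambda s/8)$-mixtures of total mass one, with $\mathsf P_0\{0\}\ge q>0$. Put $\mathsf P_1=\Nor(0,\lambda)*\mathsf Q$ and $p_i=\phi_1*\mathsf P_i$. If $d_H^2(p_0,p_1)\le1/(8N)$, then $m^*>K(q-\sqrt{2q/N})$. In particular, $m^*>qK/2$ if also $qN\ge8$.
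\end{lemma}

For $0<R<\infty$, let $\mathsf H_w=\int_{-R}^R\Nor(x\sqrt w,w)h(x)\,dx$. This is a $w$-mixture, and $\mathsf H_0=\delta_0$.

\begin{lemma}\label{mix}
There is $c=c(R)>0$ such that $\Nor(0,u)-q\mathsf H_w$ is a $u$-mixture whenever $0<w\le u/2$ and $0\le q\le c(w/u)^{\gamma/2}$.
\end{lemma}

\begin{lemma}\label{cheb}
For each integer $D\ge2$ there are $v_0,\dots,v_D\in[D^{-2},1]$ and real $L_0,\dots,L_D$, with $\sum L_i=1$ and $\sum L_i^+\le3$, such that $r=\phi_1*(\delta_0-\sum L_i\mathsf H_{v_i})$ satisfies
\[
\int r^2/\phi_3\le C(R)\,(3/4)^{2D}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\Lambda=\log(1/\alpha)$, $Q=\sum_k(1+w_k)^{-1/2}$ and $Q_0=K/\sqrt a$. By (A3) and Lemma \ref{clt},
\[
Q_0/\Lambda\to\infty,\qquad K\delta_n=o(\sqrt{Q_0\Lambda}),\qquad\sqrt{Q_0\Lambda}=Ka^{-1/4}N^{-1/2}.
\]

We begin with Step 1. If $T\sim\Nor(\nu,1+w)$, then $Ee^{-T^2/2}=(2+w)^{-1/2}e^{-\nu^2/(4+2w)}$. With $c_R=e^{-R^2/2}/\sqrt2$, Lemma \ref{clt} gives
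\[
c_RQ-o(Q_0)\le EV_j\le Q+o(Q_0).
\]
An active feature has $Q\le Q_0$ and hence $EV_j\le2Q_0$. By Chernoff's bound, Step 1 removes it with probability at most $e^{-2Q_0/3}\le\alpha/2$. If $Q\ge9Q_0/c_R$, then $EV_j\ge8Q_0$, and the feature survives Step 1 with probability at most $e^{-Q_0}\le\alpha$.

It remains to analyze Step 2 when $Q<9Q_0/c_R$, a case that includes all active features. Write $g=g_D$ and $G=e^{C_1D}$. By Lemma \ref{score}(ii), $F_{g^2}(\nu,w)\le G^2(1+w)^{-1/2}$ and $\|g^2\|_{\BL}\le2G^2$. Thus $\operatorname{var}(S_j)\le G^2(Q+2K\delta_n)\le CG^2Q_0$. By Bernstein's inequality and Lemma \ref{clt}, with probability at least $1-\alpha/2$,
\[
\Big|S_j-\sum_kF_g(\nu_k,w_k)\Big|\le CG(\sqrt{Q_0\Lambda}+\Lambda+K\delta_n)\le C_2GKa^{-1/4}N^{-1/2}.
\]
This defines $C_2$. On this event, Lemma \ref{score}(i) gives $S_j\le t$ if $j\in\A$, and $S_j\ge\kappa_j-t>t$ if $\kappa_j>2t$.

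Finally we show that $t\le CKq_*$. The first term of (\ref{cutoff}) is at most $CK(1+\lambda\ell^2)^{-\gamma/2}$. For the second, put $\tilde N=Na^{1/2-\gamma}$, so that $G\le C(e+\tilde N)^{1/4}$. If $\tilde N\le1$, then $G\le C$ and we are done. Otherwise
\[
Ga^{-1/4}N^{-1/2}=Ga^{-\gamma/2}\tilde N^{-1/2}\le Ca^{-\gamma/2}\tilde N^{-1/4}\le C(a\ell^2)^{-\gamma/2}\le C(1+\lambda\ell^2)^{-\gamma/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
First take $\mathsf P_1=\Nor(0,\lambda)$ and $\mathsf P_0=q\delta_0+(1-q)\mathsf P_1$, with $q=(8N\sqrt a)^{-1/2}$. Then
\[
\chi^2(p_0,p_1)\le q^2\int\phi_1^2/\phi_a\le q^2\sqrt a=1/(8N).
\]
Since $qN\to\infty$, Lemma \ref{reduce} gives
\begin{equation}\label{easy}
m^*\ge cKa^{-1/4}N^{-1/2}.
\end{equation}

For the other term we use moment matching, in the manner of \citet{LNS}, \citet{CL} and \citet{WY}. Take $v_i,L_i,r$ from Lemma \ref{cheb}, with $D$ chosen below. Put $u_i=\max(\lambda,2v_i)$ and $u_*=\max(\lambda,2)$. By (A4), $u_*\le\lambda s/8$. Since $v_i/u_i\ge1/\{2(1+\lambda D^2)\}$, Lemma \ref{mix} shows that each $\Nor(0,u_i)-6q\mathsf H_{v_i}$ is a $u_*$-mixture for
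\[
q=c(1+\lambda D^2)^{-\gamma/2}
\]
with $c$ small enough. Define
\[
\mathsf P_1=\frac16\sum_iL_i^+\Nor(0,u_i)+\Big(1-\frac16\sum_iL_i^+\Big)\Nor(0,u_*),\qquad
\mathsf P_0=\mathsf P_1+q\Big(\delta_0-\sum_iL_i\mathsf H_{v_i}\Big).
\]
Both have mass one. Each negative term $-qL_i^+\mathsf H_{v_i}$ is absorbed by $L_i^+\Nor(0,u_i)/6$, so $\mathsf P_0$ is a $u_*$-mixture with an atom of mass $q$ at zero. All variances in $\mathsf P_1$ lie in $[\lambda,u_*]$, so it has the form required in Lemma \ref{reduce}.

Since $3\le1+u_*\le3a$, we have $p_1\ge\phi_{1+u_*}/2\ge\phi_3/(2\sqrt a)$. Also $p_0-p_1=qr$. Therefore
\[
\chi^2(p_0,p_1)\le Cq^2\sqrt a\,(3/4)^{2D}\le Ca^{1/2-\gamma}(3/4)^{2D}\le Ce^{\ell}(3/4)^{2D}/N .
\]
This is at most $1/(8N)$ for $D=\lceil C_3\ell\rceil$ with $C_3$ large. Then $q\asymp(1+\lambda\ell^2)^{-\gamma/2}$. If $qN\ge8$, Lemma \ref{reduce} gives $m^*>qK/2$. If $qN<8$, then $q=o(a^{-1/4}N^{-1/2})$ by (A3). In either case, (\ref{easy}) completes the proof.
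\end{proof}

\begin{proof}[Proof of Theorem \ref{ends}]
Constants here may depend on $\lambda$ and on a small fixed $\xi>0$. For any bounded Lipschitz $g$, put $S=\sum_kg(\hat T_j^{(k)})$. By Hoeffding's inequality and Lemma \ref{clt}, with probability at least $1-\alpha$,
\begin{equation}\label{hoeff}
\Big|S-\sum_kF_g(\nu_k,w_k)\Big|\le3\|g\|_{\BL}K/\sqrt N .
\end{equation}

\emph{Upper bound in (i).} Put $D=(\log N-4\log\log N)/\pi$ and
\[
\Psi(v)=(1+v)^{-2}\cosh\{D\arccos(v/a)\}.
\]
The two boundary values of $\arccos$ on $(1,\infty)$ differ only in sign, so $\Psi$ is analytic for $\re v>-1$. It is positive on $[1,a]$, satisfies $|\Psi|\le1$ on $[a,\infty)$, and has $\Psi(1)\ge e^{\theta D}/8$. For $\re v\ge-1/D$ we have $0\le\re\arccos(v/a)\le\pi/2+2/D$, and hence $|\Psi(v)|\le Ce^{\pi D/2}|1+v|^{-2}$. Laplace inversion along $\re v=-1/D$ gives a real function $f$ with
\[
\Psi(v)=\int_0^\infty e^{-uv}f(u)\,du\quad(v>0),\qquad|f(u)|\le Ce^{\pi D/2-u/D}.
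\]
Let $g(x)=\int_0^\infty\cos(x\sqrt{2u})f(u)\,du$. Then $F_g(0,w)=\Psi(1+w)$ and $\|g\|_{\BL}\le CD^{3/2}e^{\pi D/2}=o(\sqrt N)$, so the error in (\ref{hoeff}) is $o(K)$. The sum $\sum_kF_g$ is at most $K$ for an active feature, and at least $3K$ if $\kappa_j\ge32Ke^{-\theta D}$. Removing $j$ when $S>2K$ proves the bound.

\emph{Lower bound in (i).} We combine analytic continuation with duality, an approach developed by \citet{PW}. The harmonic measure below also governs the extrapolation of completely monotone functions \citep{BG}.

Put $V=2/\xi^2$, $b=V^2/\xi$ and $\mathcal D=\{v:\re v>\xi,\ |v|<V\}$. Take $\xi$ so small that $V>a$ and $\omega:=1-2\theta/\pi-2\xi>0$. On $\overline{\mathcal D}$ we have $\re(1/v)\ge1/b$. By the Cauchy--Schwarz inequality, for $g\in L^2(\phi_b)$ the function $\Psi_g(v)=\int g\phi_v$ is analytic near $\overline{\mathcal D}$, and $|\Psi_g|\le C_4\|g\|_{L^2(\phi_b)}$ there. The function
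\[
\frac2\pi\re\arcsin(v/a)-\xi-\re\sqrt{2v/V}
\]
is harmonic on $\mathcal D\setminus[a,V]$. It is at most one on $[a,V]$, at most zero on $\partial\mathcal D$, and equal to $\omega$ at $v=1$. The maximum principle for $\log|\Psi_g|$ gives, with $B=C_4\sqrt N$,
\[
|\Psi_g(1)|\le\Big(\max_{[a,V]}|\Psi_g|\Big)^\omega\big(C_4\|g\|_{L^2(\phi_b)}\big)^{1-\omega}
\le B^{1-\omega}\max_{[a,V]}|\Psi_g|+C_4B^{-\omega}\|g\|_{L^2(\phi_b)}.
\]
Apply the Hahn--Banach and Riesz theorems in $C[a,V]\oplus L^2(\phi_b)$. They give a signed measure $\varsigma$ on $[a,V]$ and a function $r$ such that
\[
\phi_1=\int\phi_v\,\varsigma(dv)+r,\qquad\|\varsigma\|\le B^{1-\omega},\qquad\int r^2/\phi_b\le C_4^2B^{-2\omega}.
\]
Move $(\int r)\phi_b$ from $r$ into the first term. Now $\int r=0$, the bound on $r$ still holds, and $\varsigma$ is supported on $[a,b]$ with total variation $\|\varsigma\|\le2B^{1-\omega}$. Put $q=B^{\omega-1}/4$ and
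\begin{align*}
p_1&=q\int\phi_v\,\varsigma^+(dv)+(1-q\|\varsigma^+\|)\phi_b,\\
p_0=p_1+qr&=q\phi_1+q\int\phi_v\,\varsigma^-(dv)+(1-q\|\varsigma^+\|)\phi_b .
\end{align*}
These have the form required in Lemma \ref{reduce} once $\lambda s/8\ge b$. Since $p_1\ge\phi_b/2$, we get $\chi^2(p_0,p_1)\le2q^2C_4^2B^{-2\omega}=1/(8N)$. Also $qN\to\infty$. Thus $m^*\ge qK/2\ge cKN^{-\theta/\pi-\xi}$, and $\xi$ is arbitrary.

\emph{Upper bound in (ii).} We use the statistic of \citet{Jin} with the triangular kernel:
\[
g(x)=\frac1\Omega\int_{-\Omega}^\Omega\Big(1-\frac{|u|}\Omega\Big)e^{u^2/2}\cos(ux)\,du,\qquad\Omega^2=\log N-3\log\log N .
\]
The function $\mu\mapsto Eg(\mu+Z)=\{\sin(\Omega\mu/2)/(\Omega\mu/2)\}^2$ is non-negative, equals one at zero, and has integral $2\pi/\Omega$. Hence $F_g\ge0$, $F_g(0,0)=1$, and $F_g\le\sqrt{2\pi/\lambda}/\Omega$ for $w\ge\lambda$. Since $\|g\|_{\BL}\le(1+\Omega)e^{\Omega^2/2}$, the error in (\ref{hoeff}) is at most $CK/\log N$. Removing $j$ when $S>K\sqrt{2\pi/\lambda}/\Omega+CK/\log N$ proves the bound.

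\emph{Lower bound in (ii).} As in \citet{CJ}, we match low frequencies against a heavy-tailed density. Let $f_0(x)=2/\{\pi(1+x^2)^2\}$ and $\mathsf Q=(1-\xi)\delta_0+\xi f_0\,dx$. The density of $\mathsf P_1=\Nor(0,\lambda)*\mathsf Q$ satisfies $f_1\ge(1-\xi)\phi_\lambda+cf_0$.

Let $\psi$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. As $B\to\infty$, the function $f=(1-\xi)\phi_\lambda*\{B\psi(B\,\cdot)\}$ converges to $(1-\xi)\phi_\lambda$ in Schwartz space. Fix $B$ so that $0\le f\le f_1$ and $f(0)\ge(1-2\xi)\phi_\lambda(0)$. Put $\Omega=B+\sqrt{(1+\xi)\log N}$, $d=2\pi/\Omega$, and
\[
\mathsf P_0=(f_1-f)\,dx+d\sum_{l\in\mathbb Z}f(ld)\,\delta_{ld}.
\]
By Poisson summation, the Fourier transform of $\mathsf P_0-\mathsf P_1$ is $\sum_{l\ne0}\hat f(u+l\Omega)$. This vanishes for $|u|<\Omega-B$, and it is uniformly bounded together with its first two derivatives. In particular, $\mathsf P_0$ has mass one and the same second moment as $\mathsf P_1$. Since $p_1\ge cf_0$, Plancherel's theorem gives
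\[
\chi^2(p_0,p_1)\le C\int(1+x^2)^2(p_0-p_1)^2\,dx\le C\int_{|u|\ge\Omega-B}u^4e^{-u^2}du=o(1/N).
\]

To turn $\mathsf P_0$ and $\mathsf Q$ into $\lambda$-mixtures, replace each point $\nu$ by $\Nor(\nu,\nu^2/R^2)$ if $\nu^2\le\lambda R^2$, and by $\delta_0$ otherwise. By convexity, the squared Hellinger distance between the old and the new $p_i$ is at most $CE\nu^2/R^2=o(1/N)$. Lemma \ref{reduce} now applies with $q=df(0)\ge(1-2\xi)\sqrt{2\pi/\lambda}/\Omega$. Since $qN\to\infty$ and $\xi$ is arbitrary, the result follows.
\end{proof}

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{S1. Proof of Lemma \ref{clt}}

\begin{proof}
Take $\sigma=1$, drop the index $k$, and condition on $b=\sqrt n\beta^{(k)}$. Write $X=X_j$, $U=b^TX_\A$ and $B=1+\|b\|_1$. Then $Y=\epsilon+U/\sqrt n$, $E(XU)=\mu$ and $\|U\|_{L^4}\le CB$, where constants depend only on $M$. We claim that
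\begin{equation}\label{cond}
|Eg(\hat T)-Eg(\mu+Z)|\le C\|g\|_{\BL}B^2/\sqrt n .
\end{equation}
This is trivial if $B>\sqrt n$, so assume $B\le\sqrt n$. Then $\|Y\|_{L^4}\le C$, and $\bar X$ and $\bar Y$ have $L^4$ norm at most $C/\sqrt n$. With $S=n^{-1/2}\sum_iX_i\epsilon_i$,
\[
\sqrt n\,\hat\sigma=S+\mu+(\overline{XU}-\mu)-\sqrt n\,\bar X\bar Y,
\]
and the last two terms have $L^2$ norm at most $CB/\sqrt n$.

The empirical standard deviation is a seminorm that vanishes on constants. Hence $\hat\theta^{1/2}$ differs from the empirical standard deviation $\hat s$ of the $X_i\epsilon_i$ by at most the root mean square of $X_iU_i/\sqrt n-\bar XY_i-\bar YX_i$. This has $L^2$ norm at most $CB/\sqrt n$. Since $E(X\epsilon)^4\le M^2$, we also have $\|\hat s-1\|_{L^2}\le\|\hat s^2-1\|_{L^2}\le C/\sqrt n$. Thus $\|\hat\theta^{1/2}-1\|_{L^2}\le CB/\sqrt n$.

It follows that $\hat\theta^{1/2}<1/2$ with probability at most $CB/\sqrt n$. Outside this event, $|\hat T-\sqrt n\hat\sigma|\le2|\sqrt n\hat\sigma|\,|\hat\theta^{1/2}-1|$, which has mean at most $CB^2/\sqrt n$. Finally, the Wasserstein form of the Berry--Esseen theorem \citep[Chapter 3]{CGS} states that
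\[
|Eg(\mu+S)-Eg(\mu+Z)|\le C\|g'\|_\infty E|X\epsilon|^3/\sqrt n .
\]
This proves (\ref{cond}). Now average over $b$, using $EB^2\le2+2s\lambda(R^2+s)$. The lemma holds with $\delta_n=C(1+R)^2s^2a/\sqrt n$.
\end{proof}

\subsection*{S2. Proof of Lemma \ref{score}}

\begin{proof}
Constants $c,C$ depend only on $R$, and not on $C_0$ until it is fixed. Take $(\nu,w)\in\mathcal C$ and put
\[
f(z)=\cos(\nu\sqrt z)e^{-wz/2},\qquad W=D^2w,\qquad\eta=C_0/D^2 .
\]

\emph{The target function.} Let $\psi(x)=E\cos(x\sqrt\zeta)$. It is proportional to $\int_0^\infty u^{\gamma-1}e^{-u^2/2}\cos(xu)\,du$, and integration by parts gives $\psi''+x\psi'+\gamma\psi=0$. By (\ref{eigen}), $e^{-x^2/2}h(x)/h(0)$ solves the same equation with the same initial values at zero. The two functions therefore agree, and $c(R-|x|)\le\psi(x)\le1$ on $[-R,R]$. A change of variables gives
\[
J(\nu,w):=Ef(\zeta/\eta)=(1+w/\eta)^{-\gamma/2}\psi\big(\nu/\sqrt{w+\eta}\big).
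\]
On $\mathcal C$ we have $R-|\nu|/\sqrt{w+\eta}\ge R\eta/\{2(w+\eta)\}$. Since $C_0\ge1$,
\begin{equation}\label{J}
c(1+W)^{-\gamma/2-1}\le J(\nu,w)\le(1+W/C_0)^{-\gamma/2},\qquad J(0,0)=1 .
\end{equation}

\emph{Extrapolation.} We show that for $y>2D$,
\begin{equation}\label{extra}
\Big|f(y)-\sum_{l=1}^D\omega_l(y)f(l)\Big|\le C\exp\Big(-\frac{D^2}{2y}-\frac{W^{1/4}}4\Big).
\end{equation}
The method is Carleman's device of inserting a damping factor into Cauchy's formula \citep[see][]{Ai}. Let $\Gamma$ consist of the points $z=re^{\pm i\vartheta}$ with $r>0$, $0<\vartheta<\pi/2$ and
\[
\cos\vartheta=\delta(r):=\min(1/2,\sqrt r/D).
\]
Apply the residue theorem to the region between the two branches of $\Gamma$ that contains the positive axis. There the integrand below is bounded near zero and is $O(r^{-2})$ at infinity, and its poles are $y$ and $1,\dots,D$. We obtain
\begin{equation}\label{res}
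\Pi(y)\Big\{f(y)-\sum_l\omega_l(y)f(l)\Big\}=\frac1{2\pi i}\int_\Gamma f(z)\Pi(z)\frac{2y}{z^2-y^2}\,dz .
\end{equation}

We bound each factor on $\Gamma$. Since $1/\delta\le2+D/\sqrt r$,
\[
\log|f(z)|\le R\sqrt{wr}-\frac{wr\delta}2\le\frac{R^2}\delta-\frac{wr\delta}4\le2R^2+\frac{R^2D}{\sqrt r}-\frac{wr\delta}4 .
\]
Since $|z+l|^2=|z-l|^2+4lr\delta$ and $|z-l|^2\ge3r^2/4$,
\[
\sum_{l=1}^D\log\Big|\frac{z+l}{z-l}\Big|\le\frac{8D^2\delta}{3r}\le\frac{3D}{\sqrt r}.
\]
Also $\re z^{-1/2}\ge(2r)^{-1/2}$. With $x=\sqrt r/D$, these three bounds give
\[
\log|f(z)\Pi(z)|\le2R^2-\frac1x-\frac{Wx^2\min(1/2,x)}4\le2R^2+\frac12-\frac{W^{1/4}}4 .
\]
The last step is trivial for $W\le16$. For $W>16$, use the term $1/x$ when $x\le W^{-1/4}$ and the next term otherwise.

On $\Gamma$ we also have $|z^2-y^2|\ge y^2+r^2/2$ and $|dz|\le2\,dr$. So the right side of (\ref{res}) has modulus at most $Ce^{-W^{1/4}/4}$. Finally, $\log\{(y+l)/(y-l)\}\ge2l/y$ gives
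\begin{equation}\label{Pi}
\log\Pi(y)\ge\frac{D^2}y-\frac{\sqrt2(R^2+4)D}{\sqrt y}\ge\frac{D^2}{2y}-C .
\end{equation}
This proves (\ref{extra}).

\emph{Part (i).} Put $F_0(\nu,w)=\int f\,d\mathsf m$. Averaging (\ref{extra}) over $y=\zeta/\eta$ gives
\[
|F_0-J|\le Ce^{-W^{1/4}/4}\,Ee^{-C_0/(2\zeta)} .
\]
The expectation tends to zero as $C_0\to\infty$. By the lower bound in (\ref{J}), we can fix $C_0=C_0(R)$ so that $J/2\le F_0\le3J/2$ on $\mathcal C$ for all $D$. By (\ref{cosine}),
\[
F_g(\nu,w)=2\int_1^2F_0(u\nu,u^2w)\,du .
\]
Since $(u\nu,u^2w)\in\mathcal C$, part (i) follows from (\ref{J}).

\emph{Part (ii).} We have
\[
|\operatorname{Res}_{z=l}\Pi|\le\frac{(D+l)!}{l!\,(l-1)!\,(D-l)!}\le l\,3^{D+l}\le D9^D .
\]
With (\ref{Pi}), this gives $|\omega_l(y)|\le CD9^D$. Hence $\int(1+z^{-1/4})\,d|\mathsf m|\le CD^29^D$, because $E\zeta^{-1/4}<\infty$. For $z\le2D$, the function $x\mapsto\int_1^2e^{u^2z/2}\cos(u\sqrt z\,x)\,du$ has BL norm at most $C\sqrt D\,e^{4D}$. By Plancherel's theorem, its $L^2$ norm is at most $Ce^{4D}z^{-1/4}$. Integrating against $|\mathsf m|$ proves (ii).
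\end{proof}

\subsection*{S3. Proof of Lemma \ref{reduce}}

\begin{proof}
Take Gaussian covariates and errors, and scale so that $\sigma=1$. Form two independent blocks of $d=\lfloor(s-1)/2\rfloor$ features other than $j$, with correlation $1/2$ inside each block. The normalized indicator vectors $e_1,e_2$ of the blocks are eigenvectors of their correlation matrix, with eigenvalue $(d+1)/2\ge s/4$. Let these $2d$ features be active, with mean effect $R\tau e_1$.

Given $(\nu,w)\in\mathcal C$ with $w\le\lambda s/8$, choose $x_1,x_2$ with $R\sqrt\lambda\,x_1=\nu$ and $\lambda(x_1^2+x_2^2)=w$. Let $X_j$ have correlation vector $x_1e_1+x_2e_2$ with the blocks, and let all remaining features be independent. The correlation matrix is positive definite because $x_1^2+x_2^2\le s/8$.

In model 0, feature $j$ is inactive, and $\mu\sim\Nor(\nu,w)$. In model 1, it is added to $\A$ with mean effect zero, and $\mu\sim\Nor(\nu,w+\lambda)$. Draw $(\nu,w)$ independently across studies from the mixing law of $\mathsf P_0$ in model 0, and from that of $\mathsf Q$ in model 1. Every realization satisfies (A1) and (A2), and $\mu\sim\mathsf P_i$ in model $i$.

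Let $(x,y)\in\mathbb R^n\times\mathbb R^n$ be the values of $X_j$ and $Y$ in one study, and let $B$ be as in S1. Given the correlation matrix and the coefficients,
\[
x\sim\Nor(0,I_n),\qquad y\mid x\sim\Nor\big(\mu x/\sqrt n,\,(1+v/n)I_n\big),
\]
where $|\mu|\le B$ and $0\le v\le B^2$. Compare this with the ideal law in which $y\mid x\sim\Nor(\mu x/\|x\|_2,I_n)$. The Kullback--Leibler divergence is
\[
\frac{\mu^2}2E\Big(\frac{\|x\|_2}{\sqrt n}-1\Big)^2+\frac n2\Big\{\frac vn-\log\Big(1+\frac vn\Big)\Big\}\le\frac{\mu^2}n+\frac{v^2}{4n}\le\frac{2B^4}n .
\]
Its mean is at most $C(1+R)^4s^4a^2/n=o(1/N)$.

After mixing, the two ideal laws are the images of $p_0$ and $p_1$ under the same Markov kernel, since $x^Ty/\|x\|_2$ is sufficient for $\mu$. By the triangle inequality, the two actual laws of $(x,y)$ have $d_H^2\le1/(4N)$. Le Cam's inequality then shows that the two error probabilities of any test based on $K$ studies sum to at least
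\[
\tfrac12\{1-1/(8N)\}^{2K}\ge\tfrac12e^{-K/(2N)}=\tfrac12\sqrt\alpha .
\]

Suppose $m^*\le K(q-\sqrt{2q/N})$. In model 0, $\kappa_j$ is stochastically at least Binomial$(K,q)$, so Chernoff's bound gives $P(\kappa_j<m^*)\le e^{-K/N}=\alpha$. A rule attaining $m^*$ would then have errors summing to at most $3\alpha$. This is less than $\sqrt\alpha/2$ for $\alpha\le1/40$, a contradiction.
\end{proof}

\subsection*{S4. Proof of Lemma \ref{mix}}

\begin{proof}
The characteristic function of $\mathsf H_1$ is $\varphi(t)=e^{-t^2/2}\int fh$, where $f(x)=\cos(tx)$. Integration by parts and (\ref{eigen}) give
\[
t\varphi'(t)=e^{-t^2/2}\int_{-R}^R(f''+xf')h\,dx=2|h'(R)|\cos(Rt)e^{-t^2/2}-\gamma\varphi(t).
\]
At $t=0$ this shows that $2|h'(R)|=\gamma$. Solving the equation yields
\[
\varphi(t)=\int_0^1\gamma x^{\gamma-1}\cos(Rxt)e^{-x^2t^2/2}\,dx,
\]
which is the identity stated in Section 5. After rescaling,
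\[
w^{\gamma/2}\mathsf H_w=\frac\gamma2\int_0^{\sqrt w}x^{\gamma-1}\{\Nor(Rx,x^2)+\Nor(-Rx,x^2)\}\,dx .
\]
Hence $\mathsf H_{u/2}-(2w/u)^{\gamma/2}\mathsf H_w$ is a $u$-mixture for $w\le u/2$. By scaling, it remains to show that $\Nor(0,2)-c\mathsf H_1$ is a $2$-mixture for some $c>0$.

Let $B_t$ be a standard Brownian motion, and let $T$ be the minimum of $1$ and its exit time from $(-R,R)$. By the strong Markov property,
\[
\Nor(0,2)=E\,\Nor(B_T,2-T),
\]
and $(B_T,2-T)\in\mathcal C$. The paths that do not exit contribute $\int\Nor(x,1)k(x)\,dx$, where $k$ is the Dirichlet heat kernel of $(-R,R)$ at time one, started from zero. This kernel is positive inside the interval and has non-zero slope at $\pm R$, by Hopf's lemma. So $k\ge ch$, which proves the claim.
\end{proof}

\subsection*{S5. Proof of Lemma \ref{cheb}}

\begin{proof}
Let $v_0,\dots,v_D$ be the extremal points of the Chebyshev polynomial $T_D$ transferred to $[D^{-2},1]$. Let $L_i$ be the Lagrange weights for evaluation at zero, so that $\sum L_i=1$. The weights alternate in sign, and therefore
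\[
\sum|L_i|=T_D\Big(\frac{1+D^{-2}}{1-D^{-2}}\Big)=\cosh\Big(D\log\frac{D+1}{D-1}\Big)\le\cosh(2\log3)<5 .
\]
Thus $\sum L_i^+\le3$. The odd moments of $\mathsf H_w$ vanish, and its moment of order $2l$ is a constant times $w^l$. Hence $r$ integrates every polynomial of degree at most $2D$ to zero.

Let $\mathrm{He}_l$ be the Hermite polynomials, so that $e_l(x)=\mathrm{He}_l(x/\sqrt3)/\sqrt{l!}$ is an orthonormal basis of $L^2(\phi_3)$. For $T\sim\Nor(\nu,1+w)$ with $w\le1$ and $|\nu|\le R$,
\[
\sum_{l\ge0}\frac{z^l}{\sqrt{l!}}Ee_l(T)=\exp\Big\{\frac{z\nu}{\sqrt3}-\frac{(2-w)z^2}6\Big\}.
\]
Cauchy's estimate on $|z|^2=3l/2$ and Stirling's formula give, for $l\ge1$,
\[
|Ee_l(T)|^2\le l!\,e^{R\sqrt{2l}+l}(3l/2)^{-l}\le C(R)(3/4)^l .
\]
The function $r$ is a signed mixture of such normal densities, with total weight at most $6$, and $r/\phi_3\in L^2(\phi_3)$. Parseval's identity gives
\[
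\int r^2/\phi_3=\sum_{l>2D}\Big(\int re_l\Big)^2\le C(R)(3/4)^{2D}.\qedhere
\]
\end{proof}

\end{document}
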